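\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zls}{\hat z^{\mathrm{LS}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax rates and a sharp recovery threshold\\ for supervised community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
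When networks serve as predictors, as they do in brain connectivity studies, it is natural to look for a partition of the nodes in which all edges joining the same two communities have the same effect on the response. Arroyo and Levina (2020) introduced this problem and proved, under a rank condition, that the error of a spectral method decays polynomially in the sample size. We determine the minimax misclustering rate, which is exponential, including the constant in the exponent. For $N$ Gaussian networks with $n$ nodes, $K$ communities and signal-to-noise ratio $s$ per node, the exponent is the smaller of $\frac N2\log(1+s)$ and $\frac N2\log(1+ns)-n\log K$, and block-constrained least squares attains it. This gives a sharp threshold for exact recovery. For fixed coefficients and noise level the threshold is $n\log K/\log n$ networks, where the earlier analysis needs more than $n^2$. For sub-Gaussian networks with arbitrary subject-specific block means, we give a polynomial-time algorithm that has exponentially small error once $N$ is of order $nK$ and reaches the sharp threshold when the noise is large. We also show that a short refinement of the original spectral method turns its polynomial bound into an exponential one.
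\end{abstract}

\section{Introduction}

Many studies now record one network per subject on a common set of nodes, together with an outcome to be predicted. Neuroimaging is the leading example: the nodes are brain regions, the edge weights measure connectivity, and the outcome is a diagnosis or a test score. Edges far outnumber subjects, so the regression coefficients need some structure. One option is sparsity in edges and nodes (Arroyo Reli\'on et al., 2019). Another is to group the edges according to a known division of the nodes into communities (Kessler et al., 2022).

Arroyo and Levina (2020) proposed to learn the communities from the response. In their model the coefficient of an edge depends only on its \emph{cell}, the pair of communities that it joins. They formulated a block-constrained least squares problem, and analyzed the spectral method used to initialize it. For $N$ networks with $n$ nodes and $K$ communities of comparable sizes, their main theorem bounds the error in the membership matrix $Z$, up to a permutation $O$, by
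\begin{equation}\label{eq:AL}
\E\min_O\|\hat Z-ZO\|_F\lesssim\frac{K(n^2+\sigma)}{\lambda_F\sqrt N}.
\end{equation}
Here $\sigma$ is the noise level, and $\lambda_F$ is the smallest singular value of a $K\times K$ matrix $F$ of covariances between edges and response. For identically distributed networks $\lambda_F$ is bounded, so \eqref{eq:AL} gives exact recovery only when $N\gg n^4+\sigma^2$. Their intermediate eigenvector bound lowers this to $N\gg n^2+\sigma^2$. We know of no later improvement for this model, no lower bound, and no recovery guarantee for the least squares estimator itself.

Several neighboring problems are better understood. For centered, well-conditioned designs, low-rank trace regression estimates the coefficient matrix with squared error of order $\sigma^2nK/N$ once $N\gtrsim nK$ (Cand\`es and Plan, 2011; Negahban and Wainwright, 2011). Clustering such an estimate again gives a polynomial bound. Moreover, the design here can be badly conditioned, because all edges of a cell share a subject-specific mean. The exact asymptotics of Xu et al.\ (2025) for matrix sensing concern rotationally invariant signals and squared error. Exponential misclustering rates are known for block models whose entries are observed directly (Zhang and Zhou, 2016; Xu et al., 2020; Han et al., 2022).

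The closest results concern sparse or binary regression vectors. Sample size conditions with a local and a global term appear in Wainwright (2009), Wang et al.\ (2010) and Rahnama Rad (2011), and Reeves et al.\ (2019) found a sharp entropy threshold. Efficient two-stage methods were given by Ndaoud and Tsybakov (2020), Gao and Zhang (2022) and Papailiopoulos (2026). In those problems each label governs its own coefficient. Here every coefficient depends on two labels, the cell coefficients are unknown, and the design itself depends on the unknown partition.

In this paper we find the minimax error exponent and the exact recovery threshold for supervised community detection with Gaussian networks. Both are attained by the least squares estimator of Arroyo and Levina, with no condition on $F$ or on the subject-specific means. For sub-Gaussian networks we give two polynomial-time algorithms with exponentially small error. The first also needs no condition on $F$, and has the optimal exponent when the noise is large. The second gives an exponential counterpart of \eqref{eq:AL} in terms of $F$.

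Section~\ref{sec:setup} describes the estimation problem, and Section~\ref{sec:alg} the two algorithms. Section~\ref{sec:theory} states the results and compares them with \eqref{eq:AL} in an example. Section~\ref{sec:disc} discusses open questions. All proofs are in the Appendix.

\section{Supervised community detection}\label{sec:setup}

We first fix notation. For matrices, $\langle U,V\rangle=\operatorname{Tr}(V^TU)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. For an orthogonal projection $P$ we put $P^\perp=\Id-P$. A symmetric matrix is \emph{hollow} if its diagonal is zero, and $D^\circ$ is $D$ with its diagonal set to zero.

The data are hollow $n\times n$ matrices $A^{(1)},\dots,A^{(N)}$ and responses $Y=(Y_1,\dots,Y_N)$. Write $\cX D=(\langle A^{(m)},D\rangle)_{m\le N}$. A label vector $z'\in[K]^n$ has a membership matrix $Z'\in\{0,1\}^{n\times K}$, and $P_{z'}$ is the orthogonal projection onto the columns of $Z'$. The coefficient matrices that are constant on the cells of $z'$ form the space
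\[
\cB(z')=\{(Z'C'Z'^T)^\circ:\ C'=C'^T\in\mathbb R^{K\times K}\},
\]
whose dimension is at most $q=K(K+1)/2$. With squared loss and no additional penalty, the estimator of Arroyo and Levina is
\[
\zls\in\argmin_{z'\in[K]^n}\RSS(z'),\qquad \RSS(z')=\min_{D\in\cB(z')}\|Y-\cX D\|^2 .
\]

Let $z$ be the true labels. The number of misclustered nodes and the risk are
\[
h(z',z)=\min_\pi\#\{u:\pi(z'_u)\ne z_u\},\qquad \cR(\hat z)=\E\,h(\hat z,z)/n,
\]
where $\pi$ ranges over permutations of $[K]$. The loss in \eqref{eq:AL} equals $\sqrt{2h(\hat z,z)}$, so its expectation is at most $\sqrt{2n\cR(\hat z)}$. \emph{Exact recovery} means $h(\hat z,z)=0$, and it fails with probability at most $n\cR(\hat z)$.

\section{Algorithms for recovering the communities}\label{sec:alg}

Computing $\zls$ directly requires a search over all partitions, so we also study two polynomial-time methods. Throughout, ``$K$-means'' is any polynomial-time routine whose objective is within an absolute constant factor of the optimum, such as local search (Kanungo et al., 2004).

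\subsection{Low-rank regression with node-wise refitting}

\begin{algo}\label{alg:main}
The inputs are the data, $K$, a fraction $\tau\in(0,1/2)$ and a penalty $\lambda>0$.
\begin{enumerate}
\item Split the sample uniformly at random into a part $(\cX_1,Y_{(1)})$ of size $M=\lceil\tau N\rceil$ and the remainder $(\cX_2,Y_{(2)})$.
\item Solve the convex problem
\begin{equation}\label{eq:sqrt}
\hat B\in\argmin_{D=D^T}\ \|Y_{(1)}-\cX_1D\|+\lambda\|D\|_* .
\end{equation}
\item Apply $K$-means to the rows of $\hat B^\circ$, obtaining labels $\tilde z$ and centers $\hat\mu_1,\dots,\hat\mu_K\in\mathbb R^n$.
\item Let $B^{u,k}$ be $\hat B^\circ$ with the off-diagonal entries of row and column $u$ replaced by those of $\hat\mu_k$. Output
\[
\hat z_u\in\argmin_{k\in[K]}\ \min_{E\in\cB(\tilde z)}\|Y_{(2)}-\cX_2(B^{u,k}+E)\|,\qquad u\in[n].
\]
\end{enumerate}
\end{algo}

The unsquared loss in \eqref{eq:sqrt} makes the choice of $\lambda$ independent of $\sigma$ (Belloni et al., 2011; Klopp, 2014). The plan of following such an estimator by local tests on fresh data is that of Ndaoud and Tsybakov (2020). The new ingredient is the minimization over $E$. Without it, the subject-specific means would amplify the error of $\hat B$. With it they cancel exactly, even when $\tilde z\ne z$.

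\subsection{Refining spectral clustering}

The second method starts from the statistic $\hat\Sigma=N^{-1}\sum_mY_mA^{(m)}$ of Arroyo and Levina. It adds iterations of Lloyd type, as in Lu and Zhou (2016) and Han et al.\ (2022).

\begin{algo}\label{alg:spec}
The inputs are $\hat\Sigma$ and $K$. Below, $e_u$ is the $u$th coordinate vector.
\begin{enumerate}
\item Apply $K$-means to the rows of a best rank-$K$ approximation of $\hat\Sigma$, obtaining labels $z^{(0)}$ and centers $\hat\mu_1,\dots,\hat\mu_K$.
\item For $i=1,\dots,\lceil\log_2n\rceil$ and all $u$, set $z^{(i)}_u\in\argmin_k\|P_{z^{(i-1)}}(\hat\Sigma e_u-\hat\mu_k)\|$. Output the last iterate.
\end{enumerate}
\end{algo}

\section{Theory}\label{sec:theory}

We work in the model of Arroyo and Levina, with $K\ge2$ known. Fix constants $\beta>1$ and $0<\psi\le1\le L$. Unless stated otherwise, $c$ and the constants implied by $\lesssim$ and $O(\cdot)$ depend only on these. Let $n_1,\dots,n_K$ be the community sizes, with extremes $n_{\min}$ and $n_{\max}$.

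\begin{assumption}[Responses]\label{as:y}
We have $Y_m=\langle A^{(m)},B\rangle+\sigma\epsilon_m$, where $\sigma>0$, $B=ZCZ^T$ with $C$ symmetric, and $2\le n_{\min}\le n_{\max}\le\beta n_{\min}$. The $\epsilon_m$ are independent of each other and of the networks, and $\E e^{t\epsilon_m}\le e^{t^2/2}$ for all $t$.
\end{assumption}

\begin{assumption}[Networks]\label{as:a}
We have $A^{(m)}=(ZR^{(m)}Z^T)^\circ+W^{(m)}$, where the $R^{(m)}$ are arbitrary fixed symmetric matrices. The variables $W^{(m)}_{uv}$, $u<v$, $m\le N$, are independent, have variances $\Psi^{(m)}_{z_uz_v}$, and satisfy $\E e^{tW^{(m)}_{uv}}\le e^{L^2t^2/2}$ for all $t$. All entries of $\Psi=N^{-1}\sum_m\Psi^{(m)}$ are at least $\psi$.
\end{assumption}

We call the model \emph{Gaussian} if the $\epsilon_m$ are standard normal, the $W^{(m)}_{uv}$ are normal, and $\Psi^{(m)}=\Psi$ for all $m$. In place of a rank condition, we ask only that different communities act differently on the response.

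\begin{condition}\label{cond:sep}
There is $\Delta>0$ such that $\sum_kn_k\Psi_{ak}(C_{ak}-C_{bk})^2\ge\Delta^2$ for all $a\ne b$.
\end{condition}

Any fixed $C$ with distinct rows satisfies this with $\Delta^2\asymp n$, even if it has rank one. Define
\[
s=\frac{\Delta^2}{\sigma^2},\qquad I=\frac N2\log(1+s),\qquad J=\frac N2\log(1+ns)-n\log K .
\]

The analysis of least squares rests on two propositions. The first bounds the approximation error of a wrong partition after its cell coefficients have been refitted,
\[
d^2(z')=\min_{D\in\cB(z')}\sum_{u<v}\Psi_{z_uz_v}(B_{uv}-D_{uv})^2 .
\]

\begin{proposition}\label{prop:geom}
Let Assumptions~\ref{as:y} and~\ref{as:a} and Condition~\ref{cond:sep} hold. Put $c_0=\psi/\{16(1+\beta)L^2\}$ and $h=h(z',z)$. Then $d^2(z')\ge c_0h\Delta^2$. If $\eta\in(0,1)$ and $h\le c_0\eta n_{\min}$, then $d^2(z')\ge(1-\eta)h\Delta^2$.
\end{proposition}

The second converts this error into a probability that does not depend on the $R^{(m)}$.

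\begin{proposition}\label{prop:pair}
In a Gaussian model with $N>q$, every $z'\in[K]^n$ satisfies
\[
\Prob\{\RSS(z')\le\RSS(z)\}\le2^{q/2}\{1+d^2(z')/\sigma^2\}^{-(N-q)/2}.
\]
\end{proposition}

Given $(n,N,K,\Delta,\sigma)$, let $\Theta$ be the set of all Gaussian models that satisfy Assumptions~\ref{as:y} and~\ref{as:a} and Condition~\ref{cond:sep}. Let $\cR^*=\inf_{\hat z}\sup_\Theta\cR(\hat z)$ be the minimax risk. In the next two theorems $n\to\infty$, and $N,K,\Delta,\sigma$ may vary with $n$ in any way such that $K^2=o(\min\{n,N\})$.

\begin{theorem}\label{thm:rate}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $J\ge\gamma n\log K$ and $I/K^2\to\infty$, then both $\cR^*$ and $\sup_\Theta\cR(\zls)$ equal
\[
\exp\{-(1+o(1))\min(I,J)\}.
\]
\item[(b)] If $J\le-\gamma n\log K$, or if $I$ and $K$ are bounded, then $\liminf\cR^*>0$.
\end{enumerate}
\end{theorem}

The two exponents describe different errors. The exponent $I$ is the cost of mislabeling one node when all other labels are known. The exponent $J$ is the cost of a distant partition fitting the responses by chance. Either can be the smaller one, and together they locate the threshold for exact recovery.

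\begin{theorem}\label{thm:exact}
Suppose also that $K^2=o(\log n)$. Fix $\gamma\in(0,1)$ and put
\[
N^*=\max\left\{\frac{2\log n}{\log(1+s)},\ \frac{2n\log K}{\log(1+ns)}\right\}.
\]
If $N\ge(1+\gamma)N^*$, then $\sup_\Theta\Prob\{h(\zls,z)>0\}\to0$. If $N\le(1-\gamma)N^*$, then $\liminf\inf_{\hat z}\sup_\Theta\Prob\{h(\hat z,z)>0\}>0$.
\end{theorem}

We now turn to polynomial-time methods. The remaining results are non-asymptotic and do not assume normality. In \eqref{eq:sqrt} we take $\lambda=\lambda_0L\sqrt n$, where $\lambda_0$ is a sufficiently large absolute constant. The next proposition shows that the usual rate for low-rank regression survives arbitrary block means and an unobserved diagonal.

\begin{proposition}\label{prop:init}
Let Assumptions~\ref{as:y} and~\ref{as:a} hold with $n_{\min}\ge36$. Compute $\hat B$ from a fixed set of $M$ observations over which the average of $\Psi^{(m)}$ has entries at least $\psi/2$. There is a constant $c_1$ such that if $M\ge c_1nK$, then for every $t\ge1$, with probability at least $1-3e^{-t}-4e^{-cM}$,
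\[
\|(\hat B-B)^\circ\|_F^2\lesssim\sigma^2(nK+t)/M .
\]
\end{proposition}

\begin{theorem}\label{thm:poly}
For every $\eta\in(0,1)$ there are $\tau$ and $\kappa$, depending only on $\eta,\beta,\psi,L$, with the following property. Let Assumptions~\ref{as:y} and~\ref{as:a} and Condition~\ref{cond:sep} hold, and suppose that
\begin{equation}\label{eq:conds}
N\ge\kappa nK,\qquad Ns\ge\kappa K^2,\qquad n\ge\kappa K,\qquad\Delta^2\ge\kappa K\max_kC_{kk}^2 .
\end{equation}
Then the output of Algorithm~\ref{alg:main} satisfies
\[
\cR(\hat z)\le\exp\{-(1-\eta)Ns/2\}+\exp(-N/\kappa).
\]
\end{theorem}

For a fixed $C$ with distinct rows, the last two conditions in \eqref{eq:conds} hold for all large $n$. When $s\le2/\kappa$ the first term dominates, and since $I\le Ns/2$, Theorem~\ref{thm:rate} shows that the constant $1/2$ cannot be improved. If $K$ and $C$ are fixed, $\Delta^2\asymp n$ and $ns=o(\log n)$, then $N^*\sim2\log n/s\gg n$. In that case Algorithm~\ref{alg:main}, with $\eta$ small, achieves exact recovery for $N\ge(1+\gamma)N^*$.

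The lower bounds above use networks with $R^{(m)}=0$, which by themselves say nothing about the communities. Informative means can make the problem easier, and \eqref{eq:AL} measures this through the matrix
\[
F_{jk}=2\Psi_{jk}C_{jk}+\frac1N\sum_{m=1}^N(\E Y_m)R^{(m)}_{jk},
\]
which satisfies $\E\hat\Sigma=(ZFZ^T)^\circ$. The last theorem covers this situation. It uses neither Condition~\ref{cond:sep} nor the lower bound on $\Psi$.

\begin{theorem}\label{thm:spec}
Let Assumptions~\ref{as:y} and~\ref{as:a} hold, with $\|C\|_F\le L$ and $N^{-1}\sum_m(R^{(m)}_{jk})^2\le1$ for all $j,k$. There is $\kappa=\kappa(K,\beta,L)$ such that if $n\ge\kappa$ and $n\lambda_F\ge\kappa\max_k|F_{kk}|$, then the output of Algorithm~\ref{alg:spec} satisfies
\[
\cR(\hat z)\le\kappa e^{-\Gamma/\kappa},\qquad\Gamma=\frac{Nn\lambda_F^2}{(n^2+\sqrt n\,\sigma)^2}.
\]
\end{theorem}

For fixed $K$ and $\sigma\le n^{3/2}$, the right side of \eqref{eq:AL} is of order $\sqrt{n/\Gamma}$. Theorem~\ref{thm:spec} replaces it by a multiple of $\sqrt n\,e^{-\Gamma/(2\kappa)}$.

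\begin{remark}
Two features of Theorem~\ref{thm:spec} do not appear in the statement of \eqref{eq:AL}, but are needed in its proof. First, that proof bounds an eigengap below by $n_{\min}\lambda_F-\max_k|F_{kk}|$, which calls for our condition on the diagonal of $F$. Second, it applies a norm bound for independent entries to the block-constant matrix $\sigma N^{-1}\sum_m\epsilon_mZR^{(m)}Z^T$. The norm of this matrix can be of order $n\sigma/\sqrt N$, and with this value the argument also yields $\sqrt n\,\sigma$ in place of $\sigma$.
\end{remark}

\noindent{\bf Example.} Take a Gaussian model with two equal communities and $C=\Id$. The following cases correspond to the three scenarios of Arroyo and Levina.
\begin{enumerate}
\item[a)] Let $R^{(m)}=0$ and $\Psi_{jk}=1$, so that $\Delta^2=n$. The earlier analysis needs $N\gg n^2+\sigma^2$ for exact recovery. By Theorem~\ref{thm:exact}, the threshold is
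\[
N^*\sim\frac{n\log2}{(1-\rho)\log n}\quad\text{if }\sigma=n^\rho,\ 0\le\rho<1,\qquad
N^*\sim\frac{2\sigma^2\log n}{n}\quad\text{if }\sigma\ge n.
\]
Algorithm~\ref{alg:main} needs $O(n+\sigma^2\log n/n)$ networks, and attains $N^*$ in the second case.

\item[b)] Let $R^{(m)}=\pm\mathbf 1\mathbf 1^T/\sqrt2$ and $\Psi_{jk}=1/2$, so that subjects differ in their overall connectivity. Then $F=\Id+f\mathbf 1\mathbf 1^T$ with $f=n(n-2)/4$, and $\E\hat\Sigma=ZFZ^T-(1+f)\Id$. The eigenvector that separates the communities has eigenvalue $n/2-(1+f)$, which is the \emph{smallest} in absolute value. The leading eigenvectors therefore miss it even at the population level. Theorems~\ref{thm:rate}--\ref{thm:poly} apply with $\Delta^2=n/2$, and sample sizes of the same order as in a) suffice.

\item[c)] Let the cells be weakly correlated, so that $\lambda_F\asymp n^2$, and let $\sigma\le n^{3/2}$. The bound \eqref{eq:AL} is of order $N^{-1/2}$. Theorem~\ref{thm:spec} gives risk $O(e^{-cNn})$, so a bounded number of networks suffices for exact recovery as $n\to\infty$.
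\end{enumerate}

\section{Discussion}\label{sec:disc}

The number of subjects needed to learn communities from a response is set by two requirements: enough signal to place each node, and enough information to single out one of about $K^n$ partitions. Block-constrained least squares meets both at the optimal constants. Correlation between edges caused by block means, which can defeat marginal spectral clustering, does not affect these guarantees.

Several questions remain. At a fixed noise level and fixed $K$, Algorithm~\ref{alg:main} uses of order $n$ networks while $n/\log n$ are enough in principle, and we do not know whether an efficient method can close this gap. Theorem~\ref{thm:rate} does not cover the window $J=o(n\log K)$, and the condition $I/K^2\to\infty$ may be stronger than necessary. Our optimality statements are minimax over the means $R^{(m)}$. The exact exponent for a given informative sequence of means is open.

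\appendix
\section{Appendix}
\subsection{Proofs}

Throughout, $P=P_z$. Assumption~\ref{as:a} implies $\Psi^{(m)}_{jk}\le L^2$, so under Condition~\ref{cond:sep} rows of $B$ from different communities are at distance at least $\Delta/L$. For the sample or subsample under consideration, write $\cW D=(\langle W^{(m)},D\rangle)_m$ and $\xi=(\sigma\epsilon_m)_m$. The $m$th coordinates of $\cW U$ and $\cW V$ have covariance $4\sum_{u<v}\Psi^{(m)}_{z_uz_v}U_{uv}V_{uv}$.

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
Fix a symmetric $C'$ and put $U=(B-Z'C'Z'^T)^\circ$. Choose a maximal family of disjoint pairs $\{u,u'\}$ with $z'_u=z'_{u'}$ and $z_u\ne z_{u'}$, and let $g$ be its size. For each pair,
\[
\sum_{v\ne u,u'}(U_{uv}-U_{u'v})^2=\sum_{v\ne u,u'}(B_{uv}-B_{u'v})^2\ge\frac{\Delta^2}{2L^2},
\]
because each community loses at most one node from the sum. Hence $\|U\|_F^2\ge g\Delta^2/(4L^2)$, and $d^2(z')\ge\psi g\Delta^2/(8L^2)$.

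Delete the $2g$ paired nodes. By maximality, each class of $z'$ now lies within one true community. If $j$ communities were deleted entirely, then $j\le2g/n_{\min}$. The other $K-j$ communities are covered by at most $K$ classes, so at most $j$ of them meet more than one class. Matching each of the rest to its class gives $h\le2g+jn_{\max}\le2(1+\beta)g$. This proves the first claim.

For the second, assume $h\ge1$ and relabel $z'$ so that it differs from $z$ on a set $S$ of size $h$. Note that $h+1\le n_{\min}/2$ and $h/n_{\min}\le\eta/2$. Put $w^2=\max_j\sum_kn_k(C'_{jk}-C_{jk})^2$. In $\sum_{u<v}\Psi_{z_uz_v}U_{uv}^2$, the edges with no endpoint in $S$ contribute at least $\psi n_{\min}w^2/8$, as one sees from the rows of the community attaining $w$. For $u\in S$ with $z_u=a$ and $z'_u=b$, the edges from $u$ to the complement of $S$ contribute at least
\[
\Big(1-\frac h{n_{\min}}\Big)\sum_kn_k\Psi_{ak}(C_{ak}-C'_{bk})^2\ge(1-\eta)\Delta^2-\frac{2L^2w^2}{\eta}.
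\]
Here we used $(x-y)^2\ge(1-\eta/2)x^2-2y^2/\eta$. Since $2L^2h/\eta\le\psi n_{\min}/8$, the total is at least $(1-\eta)h\Delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
The argument parallels the comparison of supports in Wainwright (2009) and Rahnama Rad (2011). Let $Q$ project onto the orthogonal complement of $\cX\cB(z')$, and put $f=Q\cX B$. Since $\RSS(z)\le\sigma^2\|\epsilon\|^2$, the event implies
\[
\|f\|^2+2\sigma\langle f,\epsilon\rangle-\sigma^2\|Q^\perp\epsilon\|^2\le0 .
\]
Given the networks, $\langle f,\epsilon\rangle$ and $Q^\perp\epsilon$ are independent, and $Q^\perp$ has rank at most $q$. Multiply the left side by $-1/(4\sigma^2)$, exponentiate, and apply Markov's inequality. The conditional probability is at most $2^{q/2}\exp\{-\|f\|^2/(8\sigma^2)\}$.

Let $D$ attain $d^2=d^2(z')$ and put $U=B^\circ-D$, so that $f=Q\cX U$. By the normal equations, $\cW U\sim\mathcal N(0,4d^2\Id)$ is uncorrelated with, and hence independent of, the family $\{\cX V:V\in\cB(z')\}$ that determines $Q$. Given $Q$, the vector $f$ is therefore normal with covariance $4d^2Q$ and some mean, and $Q$ has rank at least $N-q$. A normal variable $X$ with variance $v$ and any mean satisfies $\E e^{-tX^2}\le(1+2tv)^{-1/2}$. Applying this to each coordinate completes the proof.
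\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} Let $\phi(x)=\frac{N-q}2\log(1+xs)$. By concavity, $\phi(tx)\ge t\phi(x)$ for $t\in[0,1]$. Put $I'=\phi(1)$ and $J'=\phi(n)-n\log K$. Since $q=o(N)$ and $J\ge\gamma n\log K$, we have $I'\sim I$ and $J'\sim J$, and $J'/\phi(n)$ is bounded away from zero.

Fix $\eta\in(0,1/4)$ and let $h_0=c_0\eta n_{\min}$, which tends to infinity. Put $\ell_h=(1-\eta)h$ for $h\le h_0$ and $\ell_h=c_0h$ otherwise. At most $e^{\cH(h)}$ label vectors differ from $z$ in exactly $h$ places, where $\cH(h)=h\log(eKn/h)$. As $\RSS$ is invariant under relabeling, Propositions~\ref{prop:geom} and~\ref{prop:pair} give
\[
\Prob\{h(\zls,z)=h\}\le2^{q/2}\exp\{\cH(h)-\phi(\ell_h)\}.
\]
Values $h\le ne^{-(1-4\eta)I'}$ contribute at most $e^{-(1-4\eta)I'}$ to the risk. We cover the other values by four ranges, and bound their contributions for large $n$, omitting the factor $2^{q/2}$. The constant $\alpha\in(0,1)$ is chosen in range (iii). Note that $\phi(x)\ge(1-\eta)xI'$ whenever $xs\le\eta$.

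(i) Let $hs\le\eta$ and $h\le h_0$. Then $\phi(\ell_h)\ge(1-2\eta)hI'$. Since $n/h<e^{(1-4\eta)I'}$,
\[
\frac hn\,e^{\cH(h)-\phi(\ell_h)}\le eKe^{-(1-2\eta)I'}\big(eKe^{-2\eta I'}\big)^{h-1}.
\]
These terms sum to at most $2eKe^{-(1-2\eta)I'}$.

(ii) Let $hs\le\eta$ and $h>h_0$. Then $\cH(h)\le h\log(eKn/h_0)=o(hI')$ and $\phi(\ell_h)\ge c_0hI'/2$. The contribution is at most $\sum_{h>h_0}e^{-c_0hI'/4}\le e^{-I'}$.

(iii) Let $hs>\eta$ and $h\le\alpha n$, and put $w=n/h$. From $n\log K\le\phi(n)$ and $\log(1+ns)\le\log(1+hs)+\log w$ we get
\[
\frac{\cH(h)}{\phi(h)}\le\frac{\log(eKw)}{w\log K}\Big(1+\frac{\log w}{\log(1+\eta)}\Big).
\]
The right side tends to zero as $w\to\infty$, uniformly in $K\ge2$. We can thus fix $\alpha$ so that $2\cH(h)\le c_0\eta\phi(h)\le\eta\phi(\ell_h)$ in this range. Since $\cH(h)\ge h$ and $\ell_h\ge1-\eta$, the contribution is at most $\sum_he^{-h}e^{-(1-\eta)\phi(\ell_h)}\le e^{-(1-2\eta)I'}$.

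(iv) Let $h>\alpha n$. A union bound over all $K^n$ label vectors bounds the contribution by $K^ne^{-\phi(c_0\alpha n)}$. Since $\log(1+c_0\alpha x)/\log(1+x)\to1$ as $x\to\infty$, there is a constant $x_0$ such that $ns\ge x_0$ implies $\phi(c_0\alpha n)\ge\phi(n)-\eta J'$. The contribution is then at most $e^{-(1-\eta)J'}$. If $ns<x_0$, then
\[
\phi(c_0\alpha n)\ge c_0\alpha nI'\log(1+x_0)/x_0\ge n\log K+I',
\]
and the contribution is at most $e^{-I'}$.

Since $q=o(\min(I,J))$ and $\eta$ is arbitrary, the upper bound follows, uniformly over $\Theta$.

\emph{Two-point bound.} For the lower bounds take $R^{(m)}=0$, $\Psi_{jk}=1$ and $C=\theta\,\Id$. Put $\bar n=\lfloor n/K\rfloor$ and fix a small $\eta>0$. Below, $c_\eta$ denotes positive constants depending on $\eta$. The standard normal tail satisfies $\bar\Phi(y)\ge c_\eta e^{-(1+\eta)y^2/2}$ for $y\ge0$. Suppose $\|(B-B')^\circ\|_F^2\le2x\sigma^2$. From $M\ge0$ observations, the Bayes error of testing $B$ against $B'$ with equal priors is
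\begin{equation}\label{eq:two}
\E\,\bar\Phi\Big(\frac{\|\cX(B-B')\|}{2\sigma}\Big)\ge\E\,\bar\Phi\big(\sqrt{x\chi^2_M}\big)\ge c_\eta(1+x)^{-(1+\eta)M/2}.
\end{equation}

\emph{The exponent $I$.} We reduce to testing one node, as in Zhang and Zhou (2016). Start from a partition with sizes in $\{\bar n,\bar n+1\}$, and choose a set $S$ of $\lfloor\eta\bar n\rfloor$ nodes in community~1. Give these nodes independent uniform labels in $\{1,2\}$, and put $\theta^2=\Delta^2/\{2(1-\eta)\bar n\}$. For small $\eta$ and large $n$ all these models lie in $\Theta$, and $h$ is the ordinary Hamming distance between them. Changing the label of $u\in S$ changes $B^\circ$ by a matrix $H_u$ with $\|H_u\|_F^2=2s_1\sigma^2$, where
\[
s_1=\theta^2(n_1+n_2-1)/\sigma^2\le(1+2\eta)s .
\]
Replacing an estimator by the nearest member of this family at most doubles its loss. Applying \eqref{eq:two} to each $u\in S$, with the other labels revealed, gives
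\begin{equation}\label{eq:local}
\cR^*\ge c_\eta K^{-1}\exp\{-(1+\eta)(1+2\eta)I\}.
\end{equation}

\emph{The exponent $J$.} We use Fano's inequality on one part of the sample and \eqref{eq:two} on the rest, in the spirit of the straight-line bound of Shannon et al.\ (1967). Let $z$ be uniform over the label vectors with one fixed list of sizes in $\{\bar n,\bar n+1\}$. There are at least $K^n/(n+1)^K$ of them. Put $\theta^2=\Delta^2/(2\bar n)$. These models lie in $\Theta$ for large $n$ and satisfy $\|B^\circ\|_F^2\le n\Delta^2/2$, so $\operatorname{Var}(Y_m)\le\sigma^2(1+ns)$. Let $\mathcal D$ consist of the first
\[
N_1=\min\{N,\lfloor2(1-\eta)n\log K/\log(1+ns)\rfloor\}
\]
observations. The networks are independent of $z$, and the normal law maximizes entropy for a given variance. Hence the mutual information between $z$ and $\mathcal D$ is at most $\frac{N_1}2\log(1+ns)\le(1-\eta)n\log K$.

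An $h$-ball of radius $\alpha n$ contains at most $K!\,(eK/\alpha)^{\alpha n}\le K^{\eta n/2}$ label vectors, for a small $\alpha=\alpha(\eta)$ and large $n$. Let $z'$ be an independent draw from the posterior given $\mathcal D$. Fano's inequality for balls (Duchi and Wainwright, 2013) bounds $\Prob\{h(z',z)\le\alpha n\}$ by the mutual information plus $\log2$, divided by the logarithm of the ratio of the family size to the largest ball size. Thus, for large $n$,
\[
\Prob\{h(z',z)>\alpha n\}\ge1-\frac{(1-\eta)n\log K+\log2}{(1-\eta/2-o(1))\,n\log K}\ge\frac\eta3 .
\]
Now reveal $\mathcal D$ and the unordered pair $\{z,z'\}$. By exchangeability each member of the pair is equally likely to be the truth, and only the remaining $N-N_1$ observations can distinguish them. If $h(z,z')>\alpha n$, an estimator with loss at most $\alpha n/2$ identifies the true member. The two coefficient matrices satisfy the hypothesis of \eqref{eq:two} with $x=ns$, so
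\begin{equation}\label{eq:global}
\cR^*\ge c_\eta(1+ns)^{-(1+\eta)(N-N_1)/2}.
\end{equation}

In case (a), using $N\to\infty$,
\[
\tfrac12(N-N_1)\log(1+ns)\le J+\eta n\log K+\tfrac12\log(1+ns)\le(1+\eta/\gamma+o(1))J .
\]
Letting $\eta\to0$ in \eqref{eq:local} and \eqref{eq:global} gives the matching lower bound. In case (b), if $J\le-\gamma n\log K$, take $\eta\le\gamma$, so that $N_1=N$ in \eqref{eq:global}. If $I$ and $K$ are bounded, use \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $N\ge(1+\gamma)N^*$, then $I\ge(1+\gamma)\log n$ and $J\ge\gamma n\log K$. Theorem~\ref{thm:rate}(a) gives $n\sup_\Theta\cR(\zls)\to0$.

Let $N\le(1-\gamma)N^*$. By Theorem~\ref{thm:rate}(b) and passing to subsequences, we may assume that $J>-\gamma n\log K$ and $I\le(1-\gamma)\log n$. Then $(1-\gamma)n\log K\le I+\frac N2\log n$, so $N$ is at least a constant multiple of $n/\log n$. It follows that $s\to0$ and $Ns\le2(1-\gamma+o(1))\log n$.

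Use the prior that led to \eqref{eq:local}. The best rule for exact recovery maximizes the likelihood over that family. It fails if $\|\xi-\cX H_u\|<\|\xi\|$ for some $u\in S$, that is, if
\[
g_u:=\frac{\langle\epsilon,\cX H_u\rangle}{2\sigma\sqrt{s_1}\,\|\epsilon\|}>\frac{\|\cX H_u\|^2}{4\sigma^2\sqrt{s_1}\,\|\epsilon\|}.
\]
Since $N\gg\log n$, chi-squared concentration shows that the right side is $(1+o_P(1))\sqrt{Ns_1}$, uniformly in $u$. Given $z$ and $\epsilon$, the $g_u$ are jointly normal with mean zero and variance one. Two matrices $H_u$ share only one edge, so the correlations are at most $1/(n_1+n_2-1)\to0$. By Slepian's comparison with an equicorrelated vector, and since $\log|S|\sim\log n$, we have $\max_ug_u\ge(1-o_P(1))\sqrt{2\log n}$. If $(1+2\eta)(1-\gamma)<1$, the rule therefore fails with probability tending to one.
\end{proof}

The remaining proofs use two standard facts.
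\begin{enumerate}
\item[(F1)] Let $x$ have independent centered coordinates with sub-Gaussian norms $O(1)$, and let $Q$ be a fixed orthogonal projection of rank $j$. Then $\big|\|Qx\|^2-\E\|Qx\|^2\big|\lesssim\sqrt{jt}+t$ with probability at least $1-2e^{-t}$. This is the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\item[(F2)] The unit sphere in dimension $j$ has a subset of at most $9^j$ points on which every quadratic form attains at least half of its largest absolute value (Vershynin, 2018, Chapter 4). The set $\mathcal S_j$ of symmetric $n\times n$ matrices with rank at most $j$ and unit Frobenius norm contains a $1/16$-net of size $e^{O(nj)}$ (Cand\`es and Plan, 2011, Lemma 3.1).
\end{enumerate}
For a given subsample, let $\Pi$ project onto the span of the $q$ vectors $(R^{(m)}_{jk})_m$, $j\le k$. The vector $\cX D-\cW D$ lies in this span for every $D$, so
\begin{equation}\label{eq:Pi}
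\Pi^\perp\cX=\Pi^\perp\cW .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Put $D=\hat B-B$, $r=\|D^\circ\|_F$ and $r_*=\|D\|_*$. Since $\sum_u|D_{uu}|\le r_*$, we have $\|D^\circ\|_*\le2r_*$.

\emph{The design.} We follow the usual route from restricted isometry to a restricted eigenvalue bound (Cand\`es and Plan, 2011; Loh and Wainwright, 2012). Let $\cQ(U,V)$ be $\langle\Pi^\perp\cW U,\Pi^\perp\cW V\rangle$ minus its mean. Fix a small constant $\gamma_0$, and put $k=\lfloor\gamma_0M/n\rfloor$, which is at least one if $c_1$ is large. Let $\omega=\sup_{U\in\mathcal S_{2k}}|\cQ(U,U)|$.

By polarization, $|\cQ(U,V)|\le\omega\|U\|_F\|V\|_F$ when both ranks are at most $k$. Splitting into four orthogonal pieces gives the same bound with $4\omega$ for ranks at most $4k$. If $U_0$ is the net point nearest to $U\in\mathcal S_{2k}$, then
\[
|\cQ(U,U)-\cQ(U_0,U_0)|=|\cQ(U-U_0,U+U_0)|\le\omega/2 .
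\]
So $\omega$ is at most twice the maximum over the net. By (F1) and (F2), $\omega\lesssim\sqrt{\gamma_0}M$ with probability at least $1-2e^{-\gamma_0M}$.

Split $D^\circ$ into pieces of rank at most $k$, in decreasing order of absolute eigenvalue. Their Frobenius norms sum to at most $r+2r_*/\sqrt k$, so $|\cQ(D^\circ,D^\circ)|\le\omega(r+2r_*/\sqrt k)^2$. Every fixed hollow $U$ satisfies $\E\|\Pi^\perp\cW U\|^2\ge(\psi M-2L^2q)\|U\|_F^2$. For small $\gamma_0$ we conclude that
\begin{equation}\label{eq:re}
Mr^2\lesssim\|\Pi^\perp\cW D\|^2+nr_*^2 .
\end{equation}

\emph{The noise.} Let $G=\sum_m(\Pi^\perp\xi)_mW^{(m)}/\|\xi\|$, with $G=0$ if $\xi=0$. Given $\xi$, the variable $\langle G,U\rangle$ is sub-Gaussian with variance proxy $2L^2\|U\|_F^2$. Its supremum over $\mathcal S_j$ is the Euclidean norm of the $j$ largest singular values of $G$, and is at most twice its maximum over the net. With probability at least $1-e^{-t}$, this norm is therefore at most $c_2\sqrt{nj+t}$ for all $j$, where $c_2$ is an absolute multiple of $L$.

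If exactly $j$ singular values exceed $2c_2\sqrt n$, then $4nj\le nj+t$. Hence $G=G_1+G_2$ with $\|G_1\|\le2c_2\sqrt n$ and $\|G_2\|_F\le2c_2\sqrt t$. Choose $\lambda_0$ so that $\lambda\ge32c_2\sqrt n$. As $G$ is hollow,
\begin{equation}\label{eq:noise}
2\langle G,D\rangle=2\langle G,D^\circ\rangle\le\lambda r_*/4+4c_2\sqrt t\,r .
\end{equation}

\emph{The penalty.} Since $\|Pe_u\|\le1/6$, we have
\[
\|PD\|_*\le\|PD^\circ\|_*+\sum_u|D_{uu}|\,\|Pe_u\|\le\sqrt K\,r+r_*/6 .
\]
Keeping only the diagonal blocks of a matrix does not increase its nuclear norm, and $B=PBP$. Therefore
\[
\|\hat B\|_*\ge\|B+PDP\|_*+\|P^\perp DP^\perp\|_*\ge\|B\|_*+r_*-3\|PD\|_*\ge\|B\|_*+r_*/2-3\sqrt K\,r .
\]

\emph{Conclusion.} Put $p=3\lambda\sqrt K\,r$ and $\rho=p-\lambda r_*/2$. Optimality of $\hat B$ gives $0\le\|\xi-\cX D\|\le\|\xi\|+\rho$. Hence
\[
\|\xi-\cX D\|^2-\|\xi\|^2\le\rho\|\xi\|+\rho(\|\xi\|+\rho)\le2p\|\xi\|+p^2-\lambda r_*\|\xi\|/2 .
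\]
By \eqref{eq:Pi}, the left side is at least $\|\Pi^\perp\cW D\|^2-2\|\xi\|\langle G,D\rangle-\|\Pi\xi\|^2$. With \eqref{eq:noise}, this yields
\[
\|\Pi^\perp\cW D\|^2+\lambda r_*\|\xi\|/4\le\|\Pi\xi\|^2+(2p+4c_2\sqrt t\,r)\|\xi\|+p^2 .
\]
The inequality $\|\xi\|+\rho\ge0$ says that $\lambda r_*\le2\|\xi\|+2p$, which implies $\lambda^2r_*^2\le4\lambda r_*\|\xi\|+4p^2$. Substituting these bounds into \eqref{eq:re},
\[
Mr^2\lesssim\|\Pi\xi\|^2+\sqrt{nK+t}\,r\|\xi\|+nKr^2 .
\]
For large $c_1$ the last term is absorbed by the left side. By (F1), $\|\Pi\xi\|^2\lesssim\sigma^2(q+t)$ and $\|\xi\|^2\lesssim\sigma^2M$ outside an event of probability $2e^{-t}+2e^{-M}$. Solving for $r$ and using $q\le nK$ proves the claim.
\end{proof}

Both algorithms rely on the following deterministic facts. The first is a standard property of approximate $K$-means; compare Lei and Rinaldo (2015).

\begin{proposition}\label{prop:kmeans}
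(a) Let $X$ have rows $\mu_{z_u}$, where $\|\mu_a-\mu_b\|\ge\delta$ for $a\ne b$. Suppose that $\|\hat X-X\|_F\le\varepsilon\sqrt{n_{\min}}\,\delta$, with $\varepsilon$ below a small absolute constant. Then, after relabeling, $K$-means on the rows of $\hat X$ mislabels $O(\varepsilon^2n_{\min})$ nodes, and $\max_k\|\hat\mu_k-\mu_k\|\lesssim\varepsilon\delta$.

(b) If $z'$ differs from $z$ at $h<n_{\min}$ nodes, then $\|P_{z'}-P\|_F^2\le4h/n_{\min}$.
\end{proposition}

\begin{proof}
(a) Let $\tilde z$ be the $K$-means labels. The approximation guarantee and the triangle inequality give $\sum_u\|\hat\mu_{\tilde z_u}-\mu_{z_u}\|^2\lesssim\varepsilon^2n_{\min}\delta^2$. Discard the $O(\varepsilon^2n_{\min})$ nodes whose term is at least $\delta^2/4$. Each community keeps at least half of its nodes, and retained nodes from different communities have different labels. There are only $K$ labels, so each community receives exactly one. Summing over its retained nodes bounds the error of its center.

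(b) Both projections have rank $K$. Writing $Z_k$ and $Z'_k$ for the columns of $Z$ and $Z'$,
\[
\|P_{z'}-P\|_F^2=2\sum_k\|P_{z'}^\perp Z_k\|^2/n_k\le2\sum_k\|Z_k-Z'_k\|^2/n_k\le4h/n_{\min}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We take $\tau$ small and then $\kappa$ large; implied constants depend on neither. Put
\[
t=\min\{Ns/2,\tau^2N\},\qquad\zeta=\sqrt{t/N},\qquad\nu=n_{\min}^{-1/2}.
\]
By \eqref{eq:conds}, $q\le t$ and $\nu,\zeta\le\tau$. Let $\mu_k$ be the common row of $B$ in community $k$.

\emph{Step 1: the first subsample.} By Hoeffding's inequality for sampling without replacement, the variance hypothesis of Proposition~\ref{prop:init} fails with probability at most $qe^{-cM}$. So outside an event of probability $O(e^{-t}+K^2e^{-c\tau N})$, the error $r=\|(\hat B-B)^\circ\|_F$ satisfies $r^2\lesssim\sigma^2(nK+t)/(\tau N)$. Using \eqref{eq:conds} with $t\le Ns/2$ gives $r^2\lesssim n_{\min}\Delta^2/(\kappa\tau)$. Using it with $t\le\tau^2N$ gives $r^2\lesssim\tau\sigma^2$. Since $\zeta^2\le s/2$, we obtain
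\begin{equation}\label{eq:r}
\nu r\le\tau\Delta,\qquad\zeta r\lesssim\sqrt\tau\,\Delta .
\end{equation}
Also $\|\hat B^\circ-B\|_F^2\le r^2+n\max_kC_{kk}^2\le2\tau^2n_{\min}\Delta^2$. Apply Proposition~\ref{prop:kmeans} with $\delta=\Delta/L$. After relabeling, every class of $\tilde z$ has at least $n_{\min}/2$ nodes, and
\begin{equation}\label{eq:centers}
\|P_{\tilde z}-P\|\lesssim\tau,\qquad\max_k\|\hat\mu_k-\mu_k\|\lesssim\tau\Delta .
\end{equation}
Condition on the split and on such a first subsample. From now on $\cX,\cW,\Pi,\xi$ refer to the second subsample. Write $\tilde\cB=\cB(\tilde z)$, and let $Q$ project onto the orthogonal complement of $\cX\tilde\cB$.

\emph{Step 2: the means cancel.} Let $E=\bar E^\circ\in\tilde\cB$, where $\bar E=\tilde ZC'\tilde Z^T$. Then $\|\bar E-E\|_F\lesssim\nu\|\bar E\|_F$, and $\|P\bar EP-\bar E\|_F\lesssim\tau\|\bar E\|_F$ by \eqref{eq:centers}. Hence $\|PEP\|_F\ge\|E\|_F/2$. The map $E\mapsto PEP$ is thus injective from the $q$-dimensional space $\tilde\cB$ to the $q$-dimensional space of symmetric matrices $ZC'Z^T$, and so it is bijective. Consequently, for every hollow $U$ there is a hollow matrix $TU$ with
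\begin{equation}\label{eq:T}
U-TU\in\tilde\cB,\qquad P(TU)P=0,\qquad\|U-TU\|_F\le2\|PUP\|_F .
\end{equation}
The first property gives $Q\cX U=Q\cX(TU)$. The second makes $TU$ orthogonal to every $ZR^{(m)}Z^T$. Therefore $Q\cX U=Q\cW(TU)$.

Fix a node $u$ with $z_u=a$ and a label $b\ne a$. Put
\[
D=B^\circ-B^{u,a},\qquad H=B^{u,b}-B^{u,a},\qquad x=\cW(TH),\qquad y=\cW(TD).
\]
The residuals for the labels $a$ and $b$ are $Q(\xi+y)$ and $Q(\xi+y-x)$. So $\hat z_u=b$ implies
\begin{equation}\label{eq:err}
2\langle\xi,Qx\rangle\ge\|Qx\|^2-2\langle y,Qx\rangle .
\end{equation}

\emph{Step 3: expected inner products.} For hollow matrices define
\[
[U,V]=N^{-1}\E\langle\cW U,\cW V\rangle=4\sum_{v<w}\Psi'_{z_vz_w}U_{vw}V_{vw},
\]
where $N\Psi'$ is the sum of $\Psi^{(m)}$ over the second subsample. Entrywise, $(1-O(\tau))\Psi\le\Psi'\le\Psi$, so $[U,U]\asymp\|U\|_F^2$. The matrix $H$ is supported on row and column $u$, where its off-diagonal entries are those of $\hat\mu_b-\hat\mu_a$. Condition~\ref{cond:sep}, \eqref{eq:centers} and $1/n_{\min}\le\tau^2$ give
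\begin{equation}\label{eq:H}
[H,H]\ge4(1-O(\tau))\Delta^2 .
\end{equation}
Since $\|Pe_u\|\le\nu$, \eqref{eq:T} gives $\|TH-H\|_F\lesssim\nu\|H\|_F$. For $E\in\tilde\cB$, rows in the same class of $\tilde z$ have equal norms, so row $u$ has norm $O(\nu\|E\|_F)$. It follows that
\begin{equation}\label{eq:EH}
|[E,H]|+|[E,TH]|\lesssim\nu\|E\|_F\|H\|_F,\qquad E\in\tilde\cB .
\end{equation}
Row $u$ of $D$ has norm $O(\tau\Delta)$ by \eqref{eq:centers}, and $\|TD\|_F\le3\|D\|_F\lesssim r+\tau\Delta$. Thus \eqref{eq:r} gives $(\nu+\zeta)\|D\|_F\lesssim\sqrt\tau\Delta$. Writing $[TD,TH]=[D,H]+[TD-D,H]+[TD,TH-H]$, we find
\begin{equation}\label{eq:DH}
|[TD,TH]|\lesssim(\tau\Delta+\nu\|D\|_F)\|H\|_F\lesssim\sqrt\tau\,\Delta\|H\|_F .
\end{equation}

\emph{Step 4: concentration.} The space spanned by $\tilde\cB$, $D$ and $H$ is fixed by our conditioning, has dimension at most $q+2$, and contains $TD$ and $TH$. By (F1), (F2) and polarization, with probability $1-O(e^{-t})$ all $U,V$ in this space satisfy
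\begin{equation}\label{eq:conc}
\big|\langle\cW U,\cW V\rangle-N[U,V]\big|\lesssim N\zeta\|U\|_F\|V\|_F,\qquad\|\Pi\cW U\|\lesssim\sqrt N\zeta\|U\|_F .
\end{equation}
Work on this event, which depends only on the networks. For $E\in\tilde\cB$, \eqref{eq:Pi} and \eqref{eq:conc} give $\|\cX E\|\ge\|\Pi^\perp\cW E\|\gtrsim\sqrt N\|E\|_F$. They also give, with \eqref{eq:EH},
\[
|\langle\cX E,x\rangle|=|\langle\cX E,\Pi x\rangle+\langle\cW E,x\rangle-\langle\Pi\cW E,\Pi x\rangle|
\lesssim\sqrt N(\nu+\zeta)\|H\|_F\|\cX E\| .
\]
Taking the supremum over $E$ shows that $\|Q^\perp x\|\lesssim\sqrt N(\nu+\zeta)\|H\|_F$. Therefore
\[
\|Qx\|^2=\|x\|^2-\|Q^\perp x\|^2\ge(1-O(\tau))N[H,H].
\]
Moreover $\|y\|\lesssim\sqrt N\|D\|_F$. By \eqref{eq:DH}, \eqref{eq:conc} and \eqref{eq:H},
\[
|\langle y,Qx\rangle|\le|\langle y,x\rangle|+\|y\|\,\|Q^\perp x\|\lesssim\sqrt\tau\,N\Delta\|H\|_F\lesssim\sqrt\tau\,\|Qx\|^2 .
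\]
Given the networks, $\langle\xi,Qx\rangle$ is sub-Gaussian with variance proxy $\sigma^2\|Qx\|^2$. So \eqref{eq:err} has conditional probability at most
\[
\exp\{-(1-O(\sqrt\tau))\|Qx\|^2/(8\sigma^2)\}\le\exp\{-(1-O(\sqrt\tau))Ns/2\}.
\]

Choose $\tau$ so that this $O(\sqrt\tau)$ term is at most $\eta/2$. Summing over $b$ and averaging over $u$,
\[
\cR(\hat z)\lesssim Ke^{-(1-\eta/2)Ns/2}+Ke^{-\tau^2N}+K^2e^{-c\tau N}.
\]
Since $Ns\ge\kappa K^2$ and $N\ge\kappa^2K^2$, the stated bound follows for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Here constants depend on $K,\beta,L$. We may assume that $\Gamma$ exceeds a large constant, since otherwise the claim is trivial for large $\kappa$. Put $\bar y_m=\E Y_m$ and $x=\lambda_F/(n^2+\sqrt n\sigma)$, so that $\Gamma=Nnx^2$. The hypotheses give $N^{-1}\sum_m\bar y_m^2\lesssim n^4$, hence $\lambda_F\lesssim n^2$ and $x\lesssim1$. The variables $Y_m-\bar y_m$ have sub-Gaussian norms $O(n+\sigma)=O(\lambda_F/(x\sqrt n))$. Write $\hat\Sigma=ZGZ^T+E$, where $E=E_0-\operatorname{diag}(ZGZ^T)$ and
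\[
G=F+\frac1N\sum_m(Y_m-\bar y_m)R^{(m)},\qquad E_0=\frac1N\sum_m\big\{Y_mW^{(m)}-\E(Y_mW^{(m)})\big\}.
\]
The sub-Gaussian tail bound for each entry gives $\Prob\{\|G-F\|>\lambda_F/2\}\lesssim e^{-c\Gamma}$.

For unit vectors $v,w$, the variable $v^TW^{(m)}w$ has sub-Gaussian norm $O(1)$. Split $Y_m$ into $\bar y_m$ and $Y_m-\bar y_m$. Use the sub-Gaussian tail bound for the first part of $v^TE_0w$, and Bernstein's inequality for the second, whose summands are centered products of two sub-Gaussian variables. For $y>0$ this gives
\begin{equation}\label{eq:bern}
\Prob\{|v^TE_0w|>y\lambda_F\}\le4\exp\big(-cN\min\{x^2y^2,\,xy\sqrt n\}\big).
\end{equation}
Fix a small constant $\varepsilon$. For $y=\varepsilon n/2$, the exponent is at least a multiple of $\varepsilon^2(n\sqrt\Gamma+\Gamma)$. Since $\Gamma$ is large, (F2) gives $\Prob\{\|E_0\|>\varepsilon n\lambda_F\}\lesssim e^{-c\varepsilon^2\Gamma}$.

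Work outside these two exceptional events. For large $\kappa$ we have $\max_k|G_{kk}|\le\varepsilon n\lambda_F$, and so $\|E\|\le2\varepsilon n\lambda_F$. The smallest singular value of $G$ is at least $\lambda_F/2$. The $K$ distinct rows $\mu_k$ of $ZGZ^T$ are therefore separated by $\delta=\lambda_F\sqrt{n_{\min}/2}$. A best rank-$K$ approximation of $\hat\Sigma$ is within $2\sqrt{2K}\|E\|$ of $ZGZ^T$ in Frobenius norm. By Proposition~\ref{prop:kmeans}(a), for small $\varepsilon$ and after relabeling, $\|\hat\mu_k-\mu_k\|\le\delta/16$ and $h_0\le n_{\min}/16$, where $h_i=\#\{u:z^{(i)}_u\ne z_u\}$.

Suppose that $h_i\le n_{\min}/16$, and write $P_i=P_{z^{(i)}}$. Proposition~\ref{prop:kmeans}(b) gives $\|P_i-P\|\le1/2$, so $\|P_i(\mu_a-\mu_b)\|\ge\delta/2$ for $a\ne b$. Node $u$ is then labeled correctly in the next iteration unless $\|P_iEe_u\|\ge\delta/8$. Let $h^*=\#\{u:\|PEe_u\|\ge\delta/16\}$. For small $\varepsilon$,
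\[
h_{i+1}\le h^*+\frac{256\,\|E\|^2\|P_i-P\|_F^2}{\delta^2}\le h^*+\frac{h_i}2,\qquad
h^*\le\frac{256K\|E\|^2}{\delta^2}\le\frac{n_{\min}}{32}.
\]
So $h_{i+1}\le n_{\min}/16$, and the induction continues. After $\lceil\log_2n\rceil$ iterations the number of errors is less than $2h^*+1$, hence at most $2h^*$.

Finally, the diagonal part of $E$ contributes at most $\varepsilon n\lambda_F/\sqrt{n_{\min}}\le\delta/32$ to $\|PEe_u\|$. So $u$ is counted in $h^*$ only if $\|PE_0e_u\|\ge\delta/32$. Apply \eqref{eq:bern} with $w=e_u$, $y\asymp\sqrt n$, and $v$ ranging over an orthonormal basis of the range of $P$. This event has probability $O(e^{-c\Gamma})$. Averaging over $u$ and adding the probabilities of the exceptional events completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arroyo, J. and Levina, E. (2020). Simultaneous prediction and community detection for networks with application to neuroimaging. arXiv:2002.01645.

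Arroyo Reli\'on, J. D., Kessler, D., Levina, E. and Taylor, S. F. (2019). Network classification with applications to brain connectomics. \emph{Ann. Appl. Stat.} 13.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98.

Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57.

Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.} 50.

Han, R., Luo, Y., Wang, M. and Zhang, A. R. (2022). Exact clustering in tensor block model: statistical optimality and computational limit. \emph{J. R. Stat. Soc. B} 84.

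Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R. and Wu, A. Y. (2004). A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.} 28.

Kessler, D., Levin, K. and Levina, E. (2022). Predicting responses from weighted networks with node covariates in an application to neuroimaging. Preprint.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.

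Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} 39.

Papailiopoulos, D. (2026). Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery. \emph{IEEE Trans. Inform. Theory} 57.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. \emph{Information and Control} 10.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

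Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory} 56.

Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. \emph{Ann. Statist.} 48.

Xu, Y., Maillard, A., Zdeborov\'a, L. and Krzakala, F. (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44.
\par}

\end{document}
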